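# Instance-Optimal Mean Estimation by In-Context Learning: Gaussian Pretraining Suffices

Claude

*Autonomous unpublished manuscript*

## Abstract

Pretrained in-context learners appear to adapt to the distribution of their input. Existing theory explains this by placing the relevant distributions in the pretraining prior. We show that, for location estimation, adaptivity can be learned from a prior containing a single shape.

We study a softmax mixture of attention experts whose gate is a nonparametric function of each expert's attention scale and attention entropy. It is trained by gradient flow on the empirical log-loss, using only Gaussian tasks of varying length and variance. From every initialization, and with $O(\log^4 n)$ tasks, the trained network is *instance-optimal*. For every symmetric log-concave density of unit variance and every context length up to $n$, its mean-squared error is within an absolute constant of that of the best estimator that knows the density.

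In particular, it attains the rate $n^{-2}$ on uniform data and $(n\log n)^{-1}$ on triangular data, having seen neither. The guarantee extends to symmetric two-component mixtures, and the predicted variance has the correct order. The proof shows that one weighting law for attention heads is optimal for all these distributions, and that every near-minimizer of the pretraining loss obeys this law pointwise.

## 1 Introduction

Prior-data fitted networks are trained on synthetic datasets and then applied to a new dataset in one forward pass (Müller et al., 2022; Hollmann et al., 2025). They work well on data that their simulators did not produce. This suggests *statistical adaptivity*: the network is nearly as accurate as a procedure designed for the true distribution, without being told that distribution.

Most explanations proceed through Bayesian inference. The empirical risk minimizer approximates the Bayes rule of the pretraining prior, and the Bayes rule of a rich prior is adaptive (Ma et al., 2025; Wakayama and Suzuki, 2025; Yan et al., 2026). Such results need a prior that covers the test distributions, and they do not analyze training.

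Eppert, Balasubramanian, Ghosh, Klusowski and Tan (2026) gave a gradient-flow account of adaptivity in location estimation. They observed that a pair of softmax heads interpolates between the sample mean and the mid-range. They proved that stagewise training on Gaussian and uniform tasks learns to route each family to its own expert. With $\widetilde\Omega(n^{1+\epsilon})$ tasks, their estimator has risk $(1+o(1))/n$ on the first family and $O(n^{-2+\epsilon})$ on the second. They left open whether much larger classes of distributions can be handled.

In this paper, *we show that gradient flow learns to adapt to an infinite-dimensional class of distributions, even if pretraining contains only one shape*.

The mechanism does not involve recognizing the family. Consider a head with attention scale $\lambda$ that effectively attends to $N$ observations. These observations lie in a window of width about $1/\lambda$, so the head should have precision about $\lambda^2N$. We prove that weighting the heads by $\lambda^2N$ is instance-optimal.

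We do not build this law into the gate, because Gaussian tasks can teach it. A Gaussian context with length $n$ and standard deviation $\sigma$ has its informative heads at $(\lambda,N)\approx(1/\sigma,n)$, and its correct precision is $n/\sigma^2$. A long uniform context has its informative heads at $\lambda$ of order $n$ and $N$ of order one. To the gate, these look like the heads of a short Gaussian context with standard deviation of order $1/n$.

Our contributions are threefold:

- **Adaptation to unseen distributions.** The trained network attains the oracle risk, without logarithmic factors, for all symmetric unimodal densities with monotone hazard rate. The same holds for their symmetric two-component mixtures, up to an exponentially small term (Theorem 3.1). The untrained network is not adaptive (Proposition 3.3), and neither is the best equivariant predictor for the pretraining tasks.
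- **Statistical mechanism.** Attention heads at dyadic scales make nearly orthogonal errors under every symmetric law. Under our shape condition, their precisions $\lambda^2N$ add up to the oracle precision (Lemma 3.6).
- **Learning dynamics and finite samples.** Gradient flow on the empirical loss learns this weighting from every initialization, with polylogarithmically many tasks (Lemma 3.5). The main step passes from a small average loss to a pointwise bound on the gate.

**Notation.** The symbols $C,c$ denote positive absolute constants, and $\lesssim$ and $\asymp$ hide such constants. In statements about $M$-calibrated gates they may depend on $M$. A random variable *has bounded moments* if, for each $p<\infty$, its $L^p$ norm is bounded by such a constant, which may also depend on $p$. For $z\in\mathbb R^2$, $|z|$ is the $\ell^1$ norm. Throughout, $n_0=2^{12}$. We have not optimized any constants.

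## 2 Problem and architecture

**Definition 2.1 (Test tasks).** Let $\mathcal F$ be the class of even densities $f$ that are nonincreasing on $[0,\infty)$ and whose hazard rate $f/\bar F$ is nondecreasing on $\{x\ge0:\bar F(x)>0\}$. Here $\bar F(x)=\int_x^\infty f$. Write $\sigma_f^2$ for the variance of $f$. For $b\ge0$, let $P_{f,b}$ be the law with density $\frac12f(x-b)+\frac12f(x+b)$. A test context is
$$X_i=\mu+\xi_i,\qquad \xi_1,\dots,\xi_n\overset{\text{i.i.d.}}{\sim}P_{f,b},$$
where $\mu$, $f$ and $b$ are unknown.

The case $b=0$ includes every symmetric log-concave density. The Gaussian mixture of Eppert et al. is an instance with $b>0$.

**Risk and lower bounds.** Let $R_n(\widehat\mu;P)=\sup_\mu\mathbb E(\widehat\mu-\mu)^2$ under the noise law $P$. The oracle risk is $R_n^\star(P)=\inf_{\widetilde\mu}R_n(\widetilde\mu;P)$, where $\widetilde\mu$ may depend on $P$. Define
$$\rho_f(u)=\frac{f(\bar F^{-1}(u))}{u}\quad(0<u\le\tfrac12),\qquad I_n(f)=n\int_{1/n}^{1/2}\rho_f(u)^2\,du .$$
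Lemma C.1 shows that $R_n^\star(P_{f,b})\ge c/I_n(f)$. The quantity $I_n$ is an integral form of the multiscale quantile functional of Wang and Gao (2026).

### 2.1 Architecture

**Definition 2.2 (Entropy-gated attention experts).** Fix an integer $K\ge12$, and let $\lambda_k=2^k$ for $-12\le k\le K$. The attention weights, head outputs and experts are those of Eppert et al.:
$$p_i(\mathbf x,\lambda)=\frac{e^{\lambda x_i}}{\sum_le^{\lambda x_l}},\qquad h(\mathbf x,\lambda)=\sum_ip_i(\mathbf x,\lambda)x_i,\qquad g_k=\frac{h(\mathbf x,\lambda_k)+h(\mathbf x,-\lambda_k)}2 .$$

For a probability vector $q$, let $\mathsf N(q)=(\sum_iq_i^4)^{-1/3}$, the exponential of its Rényi entropy of order four. The effective number of attended observations and the gating feature of expert $k$ are
$$N_k=\mathsf N\big(\tfrac12p(\mathbf x,\lambda_k),\tfrac12p(\mathbf x,-\lambda_k)\big)\in[1,2n],\qquad z_k=(k,\log_2N_k).$$
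Expert $k$ is *active* if $N_k\ge n_0$ or $k=-12$.

The gate has one parameter $\theta_r\in\mathbb R$ for each point $r$ of the grid $\mathcal G=\{0,\dots,K\}\times\{12,\dots,K\}$. Set
$$\Phi_\theta(z)=\sum_{r\in\mathcal G}e^{\theta_r}2^{-4|z-r|},\qquad \tau_k=\Phi_\theta(z_k)\mathbf 1\{k\text{ active}\}.$$
The network predicts the distribution $\mathcal N(\widehat\mu_\theta,1/\tau)$ for $\mu$, where
$$\tau=\sum_k\tau_k,\qquad \widehat\mu_\theta=\sum_k\frac{\tau_k}{\tau}\,g_k .$$

This is a softmax mixture of experts with logits $\log\Phi_\theta(z_k)$, whose normalizer also serves as the predicted precision. It is translation equivariant.

The gate is nonparametric. Let $\mathcal Z=[-12,K]\times[0,K+1]$. Any positive function on $\mathcal Z$ whose base-two logarithm is 3-Lipschitz is matched within a constant factor by taking $e^{\theta_r}$ to be its value at $r$.

### 2.2 Training protocol

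Call $f\in\mathcal F$ *regular* if $\sigma_f=1$ and $\rho_f(u)\le4u^{-1/28}$ for all $u$. The Gaussian, Laplace and logistic shapes are regular. Every regular shape has oracle risk of order $1/n$, so pretraining never displays a faster rate.

**Definition 2.3 (Gradient-flow training).** Let $\Pi$ be any prior on regular shapes, for example the point mass at the Gaussian. For each $s=(s_1,s_2)\in\mathcal G$, draw $m$ tasks with length $2^{s_2}$, noise standard deviation $2^{-s_1}$, shape drawn from $\Pi$, and arbitrary locations. All tasks are independent. The learner observes contexts and locations only. Run $\dot\theta=-\nabla\widehat{\mathcal L}(\theta)$ on the empirical log-loss
$$\widehat{\mathcal L}(\theta)=\frac1{2m|\mathcal G|}\sum_{\text{tasks}}\big[\tau(\widehat\mu_\theta-\mu)^2-\log\tau\big].$$

## 3 Main results

For $z=(z^{(1)},z^{(2)})$, put $\nu(z)=4^{z^{(1)}}2^{z^{(2)}}$, so that $\nu(z_k)=\lambda_k^2N_k$.

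**Theorem 3.1 (Main result; proof in Appendix A).** Let $\eta\in(0,1)$ and $m\ge CK^2/\eta$. With probability at least $1-\eta$ over the pretraining tasks, the following holds for every initialization $\theta(0)$ and every time
$$t\ge t_*:=CK^2\sum_{r\in\mathcal G}\big(\nu(r)e^{-\theta_r(0)}+|\theta_r(0)|+K\big).$$
Simultaneously for all $f\in\mathcal F$ and $b\ge0$ with $\sigma_f^2+b^2\le1$, and all $1\le n\le2^K\sigma_f$,
$$R_n(\widehat\mu_{\theta(t)};P_{f,b})\le C\,R_n^\star(P_{f,b})+Cb^2e^{-cn}.$$

For unit-variance densities and lengths up to $n$, it suffices to take $K=\max\{12,\lceil\log_2n\rceil\}$. The network then has $O(\log n)$ heads and is trained on $O(\eta^{-1}\log^4n)$ tasks. The constant initialization $\theta_r(0)=3K$ gives $t_*=O(\log^5n)$, and $\theta(0)=0$ gives $t_*=O(n^3\log^2n)$.

The last term vanishes for $b=0$. For $b>0$ the oracle also pays an exponentially small price, at least $cb^22^{-n}$, because the translates of $P_{f,b}$ by $\pm b$ share a component.

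**Table 1.** Risk of one Gaussian-pretrained network with $2^K\ge n^2$. Each entry in the middle column has the order of the oracle risk. The results in the last column use pretraining on the test family.

| Test family | Theorem 3.1 | Eppert et al. (2026) |
|---|---|---|
| Gaussian | $n^{-1}$ | $(1+o(1))/n$ |
| Triangular | $(n\log n)^{-1}$ | not covered |
| $f\propto(1-x^2)_+^{a}$, $0<a<1$ | $n^{-2/(1+a)}$ | not covered |
| Uniform | $n^{-2}$ | $n^{-2+\epsilon}$ |
| Gaussian mixture, component variance $\sigma_n^2$ | $\sigma_n^2/n$ for $\sigma_n\ge1/n$ | $\sigma_n^2/n$ for $n^{-1+\epsilon}\le\sigma_n^2=o(1)$ |

The network also reports its own accuracy.

**Corollary 3.2 (Adaptive uncertainty; proof in Appendix A).** In the setting of Theorem 3.1, for every $u\ge1$,
$$\mathbb P\big(\tau(\widehat\mu-\mu)^2>u\big)+\mathbb P\big(1/\tau>uR_n^\star(P_{f,b})\big)\le Cu^{-2}+Ce^{-cn}.$$

Training is needed for these conclusions.

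**Proposition 3.3 (Before training; proof in Appendix F).** Suppose that all coordinates of $\theta$ are equal. Let the noise be uniform with variance one, and let $n=2^K$. For large $K$, the risk of $\widehat\mu_\theta$ is at least $c/(n\log^2n)$.

The conclusions also cannot come from approximating the optimal rule for the pretraining tasks. For Gaussian data the sample mean is independent of the residuals. Hence, among predictors with an equivariant mean and an invariant precision, the population log-loss is minimized by using the sample mean. That rule has risk $1/n$ on uniform data, while the trained network has risk $O(n^{-2})$.

### 3.1 Pretraining dynamics

**Definition 3.4 (Calibrated gate).** The parameter $\theta$ is *$M$-calibrated* if $M^{-1}\nu(z)\le\Phi_\theta(z)\le M\nu(z)$ for every $z\in\mathcal Z$.

**Lemma 3.5 (Gating dynamics; proof in Appendix E).** There is an absolute constant $M$ such that, if $m\ge CK^2/\eta$, the following hold with probability at least $1-\eta$.

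1. Every $\theta$ with $\widehat{\mathcal L}(\theta)\le\inf\widehat{\mathcal L}+c/|\mathcal G|$ is $M$-calibrated.
2. From every initialization, $\theta(t)$ satisfies this inequality for all $t\ge t_*$.

**Proof sketch.** The loss is convex in the variables $e^{\theta_r}$, and gradient flow in $\theta$ is a mirror flow in these variables. This gives global convergence of the loss.

Comparing the loss with that of the gate $\nu$ would only control the gate on average over the grid. That is not enough, because a test distribution may rely on any single region of the grid. Instead we perturb a near-minimizer around an arbitrary grid point, with exponentially decaying weights. A task at $s$ interacts exponentially weakly with parameters far from $s$. The resulting weighted energy inequality bounds the gate above and below at the chosen point.

### 3.2 Efficiency of the final estimator

**Lemma 3.6 (Accuracy of a calibrated network; proof in Appendix D).** Let $\theta$ be $M$-calibrated, and let $f,b,n$ be as in Theorem 3.1 with $n\ge16n_0$. There is an event $\mathcal E$ with $\mathbb P(\mathcal E^c)\le Ce^{-cn}$ such that
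$$\big\|\mathbf 1_{\mathcal E}\sqrt\tau\,(\widehat\mu_\theta-\mu)\big\|_{L^4}\le C,\qquad \big\|\mathbf 1_{\mathcal E}\,I_n(f)/\tau\big\|_{L^8}\le C .$$

**Proof sketch.** Conditionally on the magnitudes $|\xi_i|$, each expert is a Rademacher sum up to a small remainder. Hölder's inequality shows that the covariances of the weighted experts decay geometrically across scales. Their precisions therefore add, which gives the first bound.

For the second bound, monotonicity of the hazard rate shows that a head at scale about $\rho_f(j/n)$ attends to at least $j$ observations. Summing $j\rho_f(j/n)^2$ over dyadic $j$ recovers $I_n(f)$.

## 4 Related work

**Statistical theory of pretrained predictors.** Bai et al. (2023) construct transformers that select algorithms in context. Ma et al. (2025) obtain adaptive regression rates, and Yan et al. (2026) obtain semiparametric efficiency, for empirical risk minimizers under $\chi^2$-bounded shifts of the prior. Yan et al. use the same Gaussian log-loss as we do. They also treat a fixed population, with a number of tasks exponential in the complexity of the prior. Cannella et al. (2026) give uniform empirical Bayes guarantees for the Bayes rule of a universal prior. Our guarantee is uniform over distributions outside the support of the prior, and it concerns the output of gradient flow.

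**Training dynamics of attention.** The closest work is Eppert et al. (2026), from which we take the problem, the experts and their interpretation through the cumulant-generating function. We change the gate, the loss and the pretraining design. Le et al. (2026) analyze the training of one head for threshold estimation. The correspondence between reparameterized gradient flow and mirror flow is known (Amid and Warmuth, 2020).

**Adaptive estimation and architecture.** Asymptotic adaptation for regular symmetric densities goes back to Stone (1975). Kao et al. (2024) and Compton and Valiant (2025) adapt to irregular shapes up to logarithmic factors.

Wang and Gao (2026) removed these factors over $\mathcal F$, with optimal dependence on the confidence level, using a hand-designed combination of order statistics. The existence of an instance-optimal estimator over $\mathcal F$ is their result. We also follow them in weighting nearly uncorrelated dyadic estimators by inverse variance, and our lower bound follows their Hellinger calculation. What is new here is that attention realizes such an estimator, that it also covers bimodal mixtures, and that gradient flow learns it from one shape.

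Adding precisions is the product-of-experts rule (Hinton, 2002). Rényi effective sample sizes come from sequential Monte Carlo (Huggins and Roy, 2019). Appendix E adapts the idea of Caccioppoli inequalities from elliptic regularity theory.

## 5 Discussion

Our attention scales, entropy feature and activity threshold are fixed, and only the gate is trained. Some restriction is essential, since an unrestricted equivariant learner trained to optimality on Gaussian tasks would return the sample mean.

The constants are absolute but large, and we do not recover the sharp Gaussian constant of Eppert et al. We also give no guarantee beyond the range $n\le2^K\sigma_f$. Natural next steps are learning the entropy feature, allowing irregular shapes in pretraining, and extending the result to regression.

## 6 Conclusion

Gradient flow can learn an estimator that adapts to distributions absent from its pretraining data. Varying the length and noise level of Gaussian tasks teaches the gate how reliable a head is, given its scale and entropy. The same relation gives the oracle rate for every symmetric log-concave density.

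## A Outline and proof of Theorem 3.1

**Proof map.** Appendix B expands a single expert. Appendix C gives tail estimates and the lower bound. Appendices D, E and F prove Lemma 3.6, Lemma 3.5 and Proposition 3.3. By equivariance we take $\mu=0$ throughout.

**Proof of Theorem 3.1 and Corollary 3.2.** By Lemma 3.5, $\theta(t)$ is $M$-calibrated. First let $n\ge16n_0$. Lemma 3.6 and Cauchy–Schwarz give $\mathbb E[\widehat\mu^2\mathbf 1_{\mathcal E}]\le C/I_n(f)$. Since $|\widehat\mu|\le\max_i|\xi_i|$, (C.2) gives
$$\mathbb E[\widehat\mu^2\mathbf 1_{\mathcal E^c}]\le n\|\xi_1\|_{L^4}^2\,\mathbb P(\mathcal E^c)^{1/2}\le C(\sigma_f^2+b^2)e^{-cn}.$$
By (C.3), $\sigma_f^2e^{-cn}\lesssim1/I_n(f)$. Lemma C.1 now gives the theorem, and Markov's inequality gives the corollary.

If $n<16n_0$, the risk is at most $n(\sigma_f^2+b^2)$, while $R_n^\star\ge R^\star_{16n_0}\ge c\sigma_f^2$. Both statements then hold after enlarging $C$. ∎

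## B Attention experts

In this section the noise law is any symmetric law. Write $\xi_i=\epsilon_ia_i$, where $a_i=|\xi_i|$ and the $\epsilon_i$ are independent uniform signs, independent of $a=(a_i)$. For $\lambda>0$ define
$$\Psi(\lambda)=\log\sum_i2\cosh(\lambda a_i),\qquad q_\lambda(y)=e^{\lambda y-\Psi(\lambda)},\qquad \bar N(\lambda)=\mathsf N(q_\lambda)\in[1,2n].$$
Here $q_\lambda$ is a probability vector on the $2n$ points $\pm a_i$. These quantities depend only on $a$.

We have $\log\bar N(\lambda)=(4\Psi(\lambda)-\Psi(4\lambda))/3$, and the Shannon entropy of $q_\lambda$ is $H(\lambda)=\Psi(\lambda)-\lambda\Psi'(\lambda)$. Convexity of $\Psi$ shows that $\bar N$ is nonincreasing and that
$$\log\bar N(\lambda)\le H(\lambda)\le\log\bar N(\lambda/4).\tag{B.1}$$
Since $(\max q)^4\le\sum q^4\le(\max q)^3$, we also have
$$(\max q_\lambda)^{-1}\le\bar N(\lambda)\le(\max q_\lambda)^{-4/3}.\tag{B.2}$$

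Let
$$\varphi_\lambda(y)=q_\lambda(y)\,\lambda(y-\Psi'(\lambda))=q_\lambda(y)\big(\log q_\lambda(y)+H(\lambda)\big).$$
For every integer $k$, put $\lambda_k=2^k$, $\bar N_k=\bar N(\lambda_k)$ and
$$\psi_{k,i}=\varphi_{\lambda_k}(a_i)-\varphi_{\lambda_k}(-a_i),\qquad \gamma_k=\sum_i\epsilon_i\psi_{k,i},\qquad D_k=1+\log\frac{\bar N_{k-2}}{\bar N_k}.$$
Finally, let $\Delta=|\max_i\xi_i+\min_i\xi_i|$.

**Lemma B.1 (Expert expansion).** There are variables $Z_k\ge1$, with bounded moments conditionally on $a$, such that:

(a) $\|\bar N_k\psi_k\|_p\le CD_k\bar N_k^{1/p}\le C\bar N_{k-2}^{1/p}$ for $3/2\le p\le3$.

(b) $N_k\le3\bar N_k$ and $|N_k-\bar N_k|\le2Z_k\bar N_k^{1/2}$.

(c) $|\lambda_kg_k-\gamma_k|\le CZ_k^3(D_k+\lambda_k\Delta)/\bar N_k$ and $|\lambda_kg_k|\le CZ_k^3(D_k+\lambda_k\Delta)/\bar N_k^{1/2}$.

*Proof.* We drop the index $k$. The vector $v=\bar Nq$ satisfies $\sum v=\sum v^4=\bar N$. By (B.1), $|\bar N\varphi|\le Dv(1+|\log v|)$. Since $v^p(1+|\log v|)^p\le C(v+v^4)$, part (a) follows. Likewise $\|q\|_2\le C\bar N^{-1/2}$.

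Define
$$\delta=\sum_i\epsilon_i\big(q(a_i)-q(-a_i)\big)\in(-1,1),\qquad Z=1+\bar N^{1/2}\big(|\delta|+|\gamma|/D\big).$$
Khintchine's inequality bounds the conditional moments of $Z$.

We have $\sum_iq(\pm\xi_i)=(1\pm\delta)/2$. The vector defining $N$ therefore has entries $q(\pm\xi_i)/(1\pm\delta)$, so
$$(1-|\delta|)^{4/3}\le N/\bar N\le(1+|\delta|)^{4/3}.$$
Hence $|N-\bar N|\le2|\delta|\bar N$, which proves (b).

Because $\varphi$ sums to zero over the $2n$ points, $\sum_i\varphi(\pm\xi_i)=\pm\gamma/2$. Thus $\lambda(h(\pm\xi,\lambda)-\Psi'(\lambda))=\pm\gamma/(1\pm\delta)$. Using $h(\xi,-\lambda)=-h(-\xi,\lambda)$, we obtain the exact identity
$$\lambda g=\frac{\gamma}{1-\delta^2}.$$
If $|\delta|\le1/2$, this gives $|\lambda g-\gamma|\le|\gamma\delta|\le DZ^2/\bar N$.

For $|\delta|>1/2$ we use a cruder bound. Let $\xi^+=\max_i\xi_i$, so that $\max_ia_i\le\xi^++\Delta$. Convexity of $\lambda\mapsto\log\sum_ie^{\lambda\xi_i}$ and (B.2) give
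$$\tfrac34\lambda h(\xi,\lambda)\ge\lambda\xi^+-\Psi(\lambda/4)\ge\lambda\xi^+-\tfrac14\lambda(\xi^++\Delta)-\log\bar N_{k-2}.$$
So $0\le\lambda(\xi^+-h(\xi,\lambda))\le\frac13\lambda\Delta+\frac43\log\bar N_{k-2}$. The same holds for $-\xi$, and therefore
$$\lambda|g|\le\lambda\Delta+\log\bar N_{k-2}\le\lambda\Delta+D+\log\bar N.$$
When $|\delta|>1/2$ we have $\bar N\le4Z^2$. Hence
$$|\lambda g-\gamma|\le CZ(D+\lambda\Delta)\le CZ^3(D+\lambda\Delta)/\bar N.$$
The second bound in (c) follows from $|\gamma|\le DZ\bar N^{-1/2}$. ∎

We also need the deterministic bound
$$N_k\ge2n\Big(\frac1n\sum_ie^{4\lambda_ka_i}\Big)^{-2/3}.\tag{B.3}$$
To prove it, call the average $G$. Then $\sum_ie^{\pm4\lambda_k\xi_i}\le nG$, and Jensen's inequality gives $\sum_ie^{\pm\lambda_k\xi_i}\ge nG^{-1/4}$. So $\sum_ip_i(\xi,\pm\lambda_k)^4\le G^2/n^3$, which yields (B.3).

## C Tail estimates and the lower bound

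Fix $f\in\mathcal F$. Write $\rho=\rho_f$, $I_n=I_n(f)$ and $\lambda_*=\rho(1/n)$. The function $\rho$ is nonincreasing and $u\rho(u)$ is nondecreasing, so
$$\rho(v)\le\rho(u)\le(v/u)\rho(v)\qquad(0<u\le v\le\tfrac12).\tag{C.1}$$
In particular, $f$ is locally Lipschitz inside its support. At $u=\bar F(|x|)$ it satisfies $|f'/f|(x)=(u\rho(u))'\le\rho(u)$ almost everywhere.

The hazard rate is at least $\rho(1/2)=2f(0)$ on $[0,\infty)$, which gives $\sigma_f^2\le2/\rho(1/2)^2$. The bound $f\le f(0)$ gives $\sigma_f^2\ge1/(12f(0)^2)$. Therefore
$$\frac1{2\sigma_f}\le\rho(\tfrac12)\le\frac2{\sigma_f},\qquad 2\bar F(x)\le e^{-x/(2\sigma_f)}\quad(x\ge0).\tag{C.2}$$
For $n\ge16$, (C.1) and (C.2) imply
$$\frac1{2\sigma_f}\le\lambda_*\le\frac n{\sigma_f},\qquad \frac n{\sigma_f^2}+\lambda_*^2\lesssim I_n\lesssim\frac{n^2}{\sigma_f^2}.\tag{C.3}$$

**Lemma C.1 (Oracle lower bound).** For $n\ge16$ and $b\ge0$, $R_n^\star(P_{f,b})\ge c/I_n$.

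*Proof.* Adding independent shifts $\pm b$ to the data cannot lower the minimax risk, so we may take $b=0$. Let $x_0=\bar F^{-1}(1/n)$ and $t>0$. We bound $\int(\sqrt{f(x+t)}-\sqrt{f(x)})^2dx$.

By Cauchy–Schwarz, the interval $[-x_0,x_0-t]$ contributes at most
$$t^2\int_{-x_0}^{x_0}\frac{f'^2}{4f}\le\frac{t^2I_n}{2n}.$$
The hazard rate is at most $\lambda_*$ on $(-\infty,x_0]$. So each of the two remaining half-lines contributes at most $\bar F(x_0)+\bar F(x_0-t)\le(1+e^{t\lambda_*})/n$.

For $t=cI_n^{-1/2}$ the total is at most $8/n$. The two $n$-fold product laws then have Hellinger affinity at least $(1-4/n)^n\ge c$. Le Cam's two-point bound gives risk at least $ct^2$. ∎

Let $Q$ be the upper quantile function of $P_{f,b}$. Then $\xi_i=Q(U_i)$ with $U_i$ i.i.d. uniform on $(0,1)$. For $0<u<v<1/2$,
$$Q(u)-Q(v)\ge\int_u^v\frac{dw}{2w\rho(w)},\qquad\text{and}\qquad Q(u)-Q(v)\le\frac{2\log(v/u)}{\rho(v)}\ \text{ if }v\le\tfrac14.\tag{C.4}$$
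Indeed, the tail probability at $x$ is $w=(w_1+w_2)/2$, where $w_1=\bar F(x-b)$ and $w_2=\bar F(x+b)$ satisfy $w_2\le w\le w_1\le2w$. By (C.1), the density at $x$ is at most $2w\rho(w)$ when $w<1/2$, and at least $w\rho(w)/2$ when $w\le1/4$. Integrating gives (C.4).

**Lemma C.2 (Very sharp heads are inactive).** For $n\ge n_0$ and $\lambda>0$,
$$\mathbb P\big(\bar N(\lambda)\ge n_0/3\big)\le C(\lambda_*/\lambda)^{100}.$$

*Proof.* We may assume that $\kappa=\lambda/(2\lambda_*)\ge2$. Write $a_i=Q(T_i/(2n))$ with $T_i$ i.i.d. uniform on $(0,n)$, and let $T_0=\min_iT_i$. By (C.1), $w\rho(w)\le\lambda_*(w+1/n)$. So (C.4) gives
$$e^{-\lambda(\max_la_l-a_i)}\le\Big(\frac{2+T_0}{2+T_i}\Big)^\kappa.$$

If $\bar N(\lambda)\ge n_0/3$, then by (B.2) the left sides sum to at least $\frac12(n_0/3)^{3/4}>101$. Given $T_0=v$, the $n-1$ right sides with $T_i\ne T_0$ are independent and lie in $[0,1]$. Their total mean is at most
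$$\bar m(v)=\frac n{n-v}\cdot\frac{2+v}{\kappa-1}.$$
By Chernoff's bound, their sum is at least $100$ with probability at most $(e\bar m(v)/100)^{100}$. Integrating against the density $(1-v/n)^{n-1}$ of $T_0$ gives $C\kappa^{-100}$. ∎

## D Accuracy of the final estimator

Let $\bar k$ be the largest $k\in\{-12,\dots,K\}$ with $\bar N_k\ge n_0/3$, or $-12$ if there is none. Put $\Lambda=\lambda_{\bar k}$. Both depend only on $a$. By Lemma B.1(b), every active expert has $k\le\bar k$.

**Lemma D.1 (Self-normalized error).** Let $\theta$ be $M$-calibrated, let $n\le2^K$, and let the noise law be symmetric. There is a variable $Z$ with bounded moments such that
$$\tau|\widehat\mu|\le Z(1+\Lambda\Delta)(\tau+n+\Lambda^2)^{1/2}.$$

*Proof.* All sums over $k$ run from $-12$ to $\bar k$. Define the following functions of $a$:
$$\bar\tau_k=\Phi_\theta(k,\log_2\bar N_k)\le M\lambda_k^2\bar N_k,\qquad t_k=\lambda_k^2\bar N_{k-2},\qquad T=\sum_kt_k\ge\Lambda^2.$$

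*Linearization.* On $[1,2n]$, the derivative of $N\mapsto\Phi_\theta(k,\log_2N)$ is at most $4\Phi_\theta/N\le4M\lambda_k^2$ in absolute value. An inactive expert has $\Phi_\theta(z_k)\le Mn_0\lambda_k^2$. So Lemma B.1(b) gives $|\tau_k-\bar\tau_k|\le C\lambda_k^2Z_k\bar N_k^{1/2}$. Combining this with Lemma B.1(c),
$$|\tau_kg_k-\bar\tau_k\gamma_k/\lambda_k|\le C\lambda_kZ_k^4(D_k+\lambda_k\Delta).$$
Now $\lambda_kD_k\le C\lambda_k^{1/2}t_k^{1/4}\le C(\lambda_k/\Lambda)^{1/2}\sqrt T$, and $\lambda_k^2\Delta\le(\lambda_k/\Lambda)^2\Lambda\Delta\sqrt T$. With $\Gamma=\sum_k\bar\tau_k\gamma_k/\lambda_k$, it follows that
$$|\tau\widehat\mu-\Gamma|\le CZ'(1+\Lambda\Delta)\sqrt T,\qquad Z'=\sum_k(\lambda_k/\Lambda)^{1/2}Z_k^4.$$
The variable $Z'$ has bounded moments, by Minkowski's inequality conditionally on $a$.

*Near-orthogonality.* We have $\Gamma=\langle\epsilon,\sum_ku_k\rangle$ with $u_k=\bar\tau_k\psi_k/\lambda_k$. Lemma B.1(a) gives $\|u_k\|_p\le C\lambda_k\bar N_{k-2}^{1/p}$. For $k\le l$,
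$$|\langle u_k,u_l\rangle|\le\|u_k\|_3\|u_l\|_{3/2}\le C2^{-(l-k)/3}t_k^{1/3}t_l^{2/3}\le C2^{-(l-k)/3}(t_k+t_l).$$
Thus $\|\sum_ku_k\|_2^2\le CT$. By Khintchine's inequality, $\Gamma/\sqrt T$ has bounded moments.

*Comparison of $T$ and $\tau$.* Shifting the index gives $T\le n+16\sum_k\lambda_k^2\bar N_k$. Lemma B.1(b) implies $\bar N_k\le2N_k+4Z_k^2$. Also $\lambda_k^2N_k\le M\tau_k+n_0\lambda_k^2$. Hence $T\le C(n+\tau+\Lambda^2Z')$, which completes the proof. ∎

**Proof of Lemma 3.6.** Let $\mathcal E$ be the event that more than $n/8$ of the $U_i$ lie in each of $(0,1/4)$ and $(3/4,1)$. Hoeffding's inequality gives $\mathbb P(\mathcal E^c)\le2e^{-cn}$.

*Step 1: $\Lambda$ and $\Delta$.* Since $\lambda_*\ge1/2$ and $\bar N$ is nonincreasing, Lemma C.2 gives $\|\Lambda/\lambda_*\|_{L^{32}}\le C$.

Let $U=\min_iU_i$ and $U'=\min_i(1-U_i)$, so that $\Delta=|Q(U)-Q(U')|$. On $\mathcal E$, (C.4) and (C.1) give
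$$\lambda_*\Delta\le2\big(|\log nU|+|\log nU'|\big)(1+nU+nU').$$
The right side has bounded moments.

*Step 2: a head that attends to $j$ observations.* Let $\mathcal D$ be the set of powers of two in $[n_0,n/8]$, and put $\rho_j=\rho(j/n)$. By (C.1), $\sum_{j\in\mathcal D}j\rho_j^2\asymp I_n$.

Fix $j\in\mathcal D$, and let $U_{(1)}<\dots<U_{(n)}$ be the order statistics. The variables $E_i=\log(U_{(j+1)}/U_{(i)})$, $i\le j$, are distributed as an ordered sample of $j$ standard exponentials. Put
$$G_j=\frac1j\sum_{i\le j}e^{E_i/2},\qquad L_j=2+2\log_2G_j,\qquad J_j^+=8L_j\big(1+nU_{(j+1)}/j\big).$$
Since $G_j\ge1$ and $\mathbb EG_j=2$, the variable $J_j^+$ has bounded moments. Jensen's inequality gives $j^{-1}\sum_{i\le j}e^{E_i/L_j}\le G_j^{2/L_j}\le2$.

Work on $\mathcal E$, and let $0<\lambda\le\rho_j/J_j^+$. Put $y_i=\exp\{\lambda(Q(U_{(i)})-Q(U_{(j+1)}))\}$. By (C.4) and (C.1), $1\le y_i^4\le e^{E_i/L_j}$ for $i\le j$, while $y_i\le1$ for $i>j$. So $\sum_iy_i\ge j$ and $\sum_iy_i^4\le2j+\sum_iy_i\le3\sum_iy_i$. Consequently
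$$\sum_ip_i(\xi,\lambda)^4\le3/j^3.$$

Define $J_j^-$ in the same way for $-\xi$, and let $J_j=\max(J_j^+,J_j^-)$. On $\mathcal E$, every expert with $\lambda_k\le\rho_j/J_j$ has $N_k\ge j$, and in particular is active.

*Step 3: the total precision.* Let $k(j)=\lfloor\log_2(\rho_j/J_j)\rfloor$. Then $k(j)\le K$, because $\rho_j\le\lambda_*\le n/\sigma_f\le2^K$. The values $j$ sharing the same $k(j)=k\ge-12$ are distinct powers of two, so they sum to at most $2N_k$. Hence, on $\mathcal E$,
$$\sum_{j\in\mathcal D}\frac{j\rho_j^2}{J_j^2}\le4\sum_{j\in\mathcal D}j4^{k(j)}\le8\sum_{k\text{ active}}\lambda_k^2N_k+n\le C(\tau+n).$$
The term $n$ accounts for those $j$ with $k(j)<-12$.

Let $V=n^{-1}\sum_ie^{4a_i/n_0}$. By (C.2), $\|V\|_{L^{256}}\le C$. By (B.3), $\tau\ge\tau_{-12}\ge cn/V$. Apply Jensen's inequality with probability weights $\pi_j\propto j\rho_j^2$ to obtain, on $\mathcal E$,
$$\frac{I_n}\tau\le CV\Big(\sum_j\pi_jJ_j^{-2}\Big)^{-1}\le CV\sum_j\pi_jJ_j^2.$$
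This proves the second claim.

*Step 4: conclusion.* Since $n+\lambda_*^2\lesssim I_n$, Lemma D.1 gives
$$\sqrt\tau\,|\widehat\mu|\le CZ\,(1+\Lambda/\lambda_*)^2\,(1+\lambda_*\Delta)\,(1+I_n/\tau)^{1/2}.$$
On $\mathcal E$, each of the four factors is bounded in $L^{16}$. Hölder's inequality proves the first claim. ∎

## E Gating-layer dynamics

### E.1 Reparameterization

Put $\beta_r=e^{\theta_r}/\nu(r)$. A task at $s\in\mathcal G$ has $\sigma=2^{-s_1}$, $n=2^{s_2}\ge n_0$ and $\nu(s)=n/\sigma^2$. For such a task define
$$A_r=\frac{\nu(r)}{\nu(s)}\sum_{k\text{ active}}2^{-4|z_k-r|},\qquad B_r=\frac{\nu(r)}{\sqrt{\nu(s)}}\sum_{k\text{ active}}2^{-4|z_k-r|}g_k.$$
Write $A(\beta)=\sum_rA_r\beta_r$ and $B(\beta)=\sum_rB_r\beta_r$. Then $\tau=\nu(s)A(\beta)$ and $\tau\widehat\mu=\sqrt{\nu(s)}B(\beta)$.

Let $\widehat{\mathbb E}_s$ denote the average over the $m$ tasks at $s$. Up to an additive constant, $2|\mathcal G|\widehat{\mathcal L}(\theta)$ equals
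$$L(\beta)=\sum_s\widehat{\mathbb E}_s\,\ell(\beta),\qquad \ell(\beta)=\frac{B(\beta)^2}{A(\beta)}-\log A(\beta).$$
This function is convex on $(0,\infty)^{\mathcal G}$.

### E.2 Localization

For a task with shape $f$, define the normalized score and an envelope variable:
$$S=-\frac1{\sqrt n}\sum_i\frac{f'}f\Big(\frac{\xi_i}\sigma\Big),\qquad W=1+|S|+\frac1{A_s}+\sum_r2^{|r-s|/8}\big(A_r+|B_r|\big).$$

**Lemma E.1 (Localization).** For every regular $f$ and all $r,s\in\mathcal G$, we have $\|W\|_{L^{14}}\le C$ and $\mathbb E[SB_r]=\mathbb EA_r$.

*Proof.* *The score.* The summands of $S$ are symmetric and bounded by $4u^{-1/28}$ at tail level $u$. They therefore have a bounded fourteenth moment, and the Marcinkiewicz–Zygmund inequality gives $\|S\|_{L^{14}}\le C$.

*The term $1/A_s$.* Let $V=n^{-1}\sum_ie^{4a_i/(n_0\sigma)}$, so that $\|V\|_{L^{256}}\le C$ by (C.2). Take $k=\max\{-12,\ s_1-12-\lceil\log_2V\rceil\}$. Since $\lambda_k\sigma\le1/n_0$, (B.3) gives $N_k\ge n/V$.

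If $k>-12$, Jensen's inequality bounds the average in (B.3) by $V^{1/V}\le2$, so $N_k\ge n\ge n_0$. Thus expert $k$ is always active, and $2^{|z_k-s|}\le CV^2$. It follows that $1/A_s\le CV^8$.

*The weighted sum.* We first check that $\Delta/\sigma$ has bounded moments. By (C.1) and (C.2), the quantile function of $f$ has derivative at most $2/(u(1-u))$ in absolute value. With $U,U'$ as in Appendix D,
$$\frac\Delta\sigma\le2\Big|\log\frac{nU}{1-U}\Big|+2\Big|\log\frac{nU'}{1-U'}\Big|,$$
and the right side has bounded moments.

Fix an expert $k$, and put $\kappa=\lambda_k\sigma$ and $\zeta=\bar N_k/n\le2$. We have $\nu(r)\le2^{2|z_k-r|}\nu(z_k)$. So, if the expert is active, it contributes to the sum in $W$ at most
$$C2^{|z_k-s|/8}\frac{\nu(z_k)}{\nu(s)}\big(1+\sqrt{\nu(s)}\,|g_k|\big)\le C\max(\kappa,\kappa^{-1})^{1/8}\kappa^2\zeta^{7/8}\big(1+\sqrt{\nu(s)}\,|g_k|\big).$$
Apply Lemma B.1(c) with $D_k\le1+\log(2/\zeta)\le C\zeta^{-1/8}$. The contribution is then at most
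$$CZ_k^3(1+\Delta/\sigma)\,\zeta^{1/4}\max(\kappa^{7/8},\kappa^{17/8}).$$
The values of $\kappa$ are distinct powers of two. By the Hölder and Minkowski inequalities, it suffices to show that, for $\kappa$ above a large constant,
$$\big\|\zeta^{1/4}\mathbf 1\{\bar N_k\ge n_0/3\}\big\|_{L^{16}}\le C\kappa^{-3}.\tag{E.1}$$

Rescale so that $\sigma=1$. If $\kappa>n^{1/14}$, then $\lambda_*\le4n^{1/28}\le4\sqrt\kappa$. Lemma C.2 bounds the probability of the event in (E.1) by $C\kappa^{-50}$, which is enough.

If $\kappa\le n^{1/14}$, let $x_1=\bar F^{-1}(\kappa^{-12})$ and $x_2=\bar F^{-1}(\kappa^{-13})$. Regularity gives
$$x_2-x_1\ge\frac{\log\kappa}{\rho(\kappa^{-13})}\ge\frac1{4\sqrt\kappa}.$$
Since $n\kappa^{-13}\ge\kappa$, Chernoff's bound shows that, except with probability $2e^{-c\kappa}$,
$$\#\{a_i>x_1\}\le4n\kappa^{-12},\qquad \#\{a_i>x_2\}\ge n\kappa^{-13}.$$
On this event, the points above $x_1$ have total unnormalized weight at least $n\kappa^{-13}e^{\sqrt\kappa/4}e^{\kappa x_1}\ge2ne^{\kappa x_1}$. They therefore carry at least half the mass of $q_\kappa$. Hölder's inequality gives $1/2\le(4n\kappa^{-12}/\bar N_k)^{3/4}$. So $\zeta\le C\kappa^{-12}$, which proves (E.1).

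*The identity.* Write $\xi=\xi^\perp+y\mathbf 1$ with $\xi^\perp\perp\mathbf 1$. Then $A_r$ depends only on $\xi^\perp$, and $B_r(\xi)=B_r(\xi^\perp)+\sqrt{\nu(s)}\,yA_r$. A regular density is absolutely continuous, since $u\rho(u)\to0$ as $u\to0$. The joint density $p$ satisfies $\sqrt{\nu(s)}\,Sp=-\partial_yp$. Integration by parts in $y$ gives $\mathbb E[SB_r]=\mathbb EA_r$. ∎

### E.3 Concentration bounds

For a positive vector $\beta$, define $\widetilde\beta_s=\sum_r2^{-|r-s|/32}\beta_r$. Then
$$\beta_r\le\widetilde\beta_r\le2^{|r-s|/32}\widetilde\beta_s,\qquad\text{so}\qquad A(\beta)\le W\widetilde\beta_s\ \text{ for a task at }s.\tag{E.2}$$
Call a positive vector $\omega$ *slowly varying* if $\omega_r/\omega_s\le2^{|r-s|/64}$ for all $r,s$. For such $\omega$, we have $\sum_s\omega_s\widetilde\beta_s\le C_1\sum_s\omega_s\beta_s$, with $C_1$ absolute.

For a task at $s$, Lemma E.1 gives $\mathbb E[SB_r]\ge0$ for all $r$, and $\mathbb E[SB_s]\ge1/\mathbb EW\ge c_1$. Let
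$$\Xi_s=\sum_r2^{|r-s|/32}\big|\widehat{\mathbb E}_s[SB_r]-\mathbb E[SB_r]\big|.$$
Since $|SB_r|\le2^{-|r-s|/8}W^2$, we have $\|\Xi_s\|_{L^2}\le C/\sqrt m$. Chebyshev's inequality and a union bound show that, with probability at least $1-C|\mathcal G|/m\ge1-\eta$,
$$\widehat{\mathbb E}_sW^7\le C\quad\text{and}\quad\Xi_s\le\frac{c_1}{2C_1}\qquad\text{for all }s.\tag{E.3}$$
The rest of the proof is deterministic on this event.

For all positive $\beta$,
$$\widehat{\mathbb E}_s[SB(\beta)]\ge c_1\beta_s-\Xi_s\widetilde\beta_s,\qquad \widehat{\mathbb E}_s[S^2A(\beta)]\le C\widetilde\beta_s.$$
Sum these against a slowly varying $\omega$ and apply Cauchy–Schwarz. This gives an absolute constant $c_2>0$ with
$$\sum_s\omega_s\widehat{\mathbb E}_s\frac{B(\beta)^2}{A(\beta)}\ge\frac{\big(\sum_s\omega_s\widehat{\mathbb E}_s[SB(\beta)]\big)^2}{\sum_s\omega_s\widehat{\mathbb E}_s[S^2A(\beta)]}\ge c_2\sum_s\omega_s\widetilde\beta_s.\tag{E.4}$$
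Taking $\omega\equiv1$ and using (E.2), we get $L(\beta)\ge\sum_s(c_2\widetilde\beta_s-\log\widetilde\beta_s-C)$. Also $\ell(\mathbf 1)\le W^3+\log W$. Therefore
$$-C|\mathcal G|\le\inf L\le L(\mathbf 1)\le C|\mathcal G|.\tag{E.5}$$

### E.4 Proof of Lemma 3.5, part 1

Suppose that $L(\beta)\le\inf L+\varepsilon$. We will choose absolute constants $\alpha\in(0,1/64]$ and then $\varepsilon\in(0,1]$. Products of vectors are coordinatewise.

*A local perturbation.* Fix $s^*\in\mathcal G$ and set
$$\omega_r=2^{-\alpha|r-s^*|},\qquad v_r=1+\widetilde\beta_r,\qquad \beta_r'=\frac{\beta_r+\varepsilon\alpha\omega_rv_r}{1+\varepsilon\omega_r}.$$
Then $\beta/2\le\beta'\le v$. Moreover $\beta'-\beta=\varepsilon d$, where $d=\omega(\alpha v-\beta')$. By convexity,
$$\nabla L(\beta')\cdot d\ge\frac{L(\beta')-L(\beta)}\varepsilon\ge-1.\tag{E.6}$$

*The derivative for one task.* Take a task at $s$. Write $A'=A(\beta')$ and $y=B(\beta')/A'$. Then
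$$\nabla\ell(\beta')\cdot d=2yB(d)-(y^2+1/A')A(d).$$
Decompose
$$d/\omega_s=-\beta'+\alpha u-\chi\beta',\qquad u_r=\frac{\omega_r}{\omega_s}v_r,\qquad \chi_r=\frac{\omega_r}{\omega_s}-1.$$
The direction $-\beta'$ contributes exactly $1-B(\beta')^2/A'$.

For the other two directions, note that $|\chi_r|\le C\alpha2^{|r-s|/32}$ and $\beta'_r\le v_r\le2^{|r-s|/32}v_s$. The definition of $W$ then gives
$$A(u)\ge\frac{v_s}W,\qquad |B(u)|\le Wv_s,\qquad |B(\chi\beta')|\le C\alpha Wv_s,\qquad |y|A'\le Wv_s.$$
By Cauchy–Schwarz,
$$|A(\chi\beta')|\le\big(A'\,A(\chi^2\beta')\big)^{1/2}\le C\alpha(Wv_sA')^{1/2}.$$
In particular, $y^2|A(\chi\beta')|\le C\alpha Wv_s|y|^{3/2}$. Collecting terms,
$$\frac{\nabla\ell(\beta')\cdot d}{\omega_s}\le1-\frac{B(\beta')^2}{A'}+\alpha v_s\Big[CW|y|+CW|y|^{3/2}-\frac{y^2}W\Big]+\alpha\Big[C\Big(\frac{Wv_s}{A'}\Big)^{1/2}-\frac{v_s}{WA'}\Big].$$

By Young's inequality, the first bracket is at most $CW^7$, and the second is at most $CW^2-v_s/(2WA')$. Using $1\le v_s\le1+2\widetilde\beta'_s$ and $A'\le W\widetilde\beta'_s$, we obtain
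$$\frac{\nabla\ell(\beta')\cdot d}{\omega_s}\le1-\frac{B(\beta')^2}{A'}+C\alpha W^7(1+\widetilde\beta'_s)-\frac\alpha{2W^2\widetilde\beta'_s}.$$

*The energy inequality.* Average over tasks and sum over $s$. By (E.3) and Jensen's inequality, $\widehat{\mathbb E}_sW^{-2}\ge c$. Together with (E.3), (E.4) and (E.6), this gives
$$-1\le\sum_s\omega_s\Big[C+(C\alpha-c_2)\widetilde\beta'_s-\frac{c\alpha}{\widetilde\beta'_s}\Big].$$
Fix $\alpha$ so that $C\alpha\le c_2/2$. Since $\omega_{s^*}=1$ and $\sum_s\omega_s\le C\alpha^{-2}$, we conclude that
$$\widetilde\beta'_{s^*}+1/\widetilde\beta'_{s^*}\le C_3.$$
The constant $C_3$ does not depend on $\varepsilon$, $K$ or $s^*$.

*Pointwise bounds.* As $s^*$ was arbitrary and $\beta\le2\beta'$, we have $\beta_s\le\widetilde\beta_s\le2C_3$ for all $s$. Hence $\beta'\le\beta+\varepsilon(1+2C_3)$, so $\widetilde\beta_{s^*}\ge1/C_3-C\varepsilon$. Fix $\varepsilon$ small enough that $\widetilde\beta_s\ge1/(2C_3)$ for all $s$.

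Because $\beta$ is bounded, distant points contribute little to $\widetilde\beta_s$. So every $s\in\mathcal G$, and hence every $z\in\mathcal Z$, lies within distance $C$ of some $r$ with $\beta_r\ge c$. Finally,
$$c\le\sum_r\beta_r2^{-6|z-r|}\le\frac{\Phi_\theta(z)}{\nu(z)}\le\sum_r\beta_r2^{-2|z-r|}\le C\qquad(z\in\mathcal Z).$$
This proves part 1, with tolerance $\varepsilon/(2|\mathcal G|)$. ∎

### E.5 Proof of Lemma 3.5, part 2

The loss is smooth and bounded below, so the flow exists for all time. Take a point with excess $L$-loss at most $\varepsilon/4$. By Section E.4, its coordinates are at most $2C_3$. Mix it with the vector $\mathbf 1$, giving the latter weight $c/|\mathcal G|$. By convexity and (E.5), the resulting point $\beta^\circ$ satisfies
$$L(\beta^\circ)\le\inf L+\varepsilon/2,\qquad c/|\mathcal G|\le\beta_r^\circ\le C.$$

Along the flow, define
$$\Theta(t)=\sum_r\Big(\frac{\beta_r^\circ}{\beta_r(t)}-1-\log\frac{\beta_r^\circ}{\beta_r(t)}\Big)\ge0.$$
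Since $\dot\theta_r=-\beta_r\partial_rL/(2|\mathcal G|)$, convexity gives
$$\dot\Theta=-\frac{\nabla L(\beta)\cdot(\beta-\beta^\circ)}{2|\mathcal G|}\le-\frac{L(\beta)-L(\beta^\circ)}{2|\mathcal G|}.$$
The loss is nonincreasing along the flow. Therefore $L(\beta(t))-L(\beta^\circ)\le2|\mathcal G|\Theta(0)/t$.

Finally, $|\mathcal G|\le K^2$ and
$$\Theta(0)\le C\sum_r\big(\nu(r)e^{-\theta_r(0)}+|\theta_r(0)|+K\big).$$
So the excess $L$-loss is at most $\varepsilon$ for all $t\ge t_*$. ∎

## F Proof of Proposition 3.3

The estimate does not depend on the common value of the $\theta_r$, so take $\theta=0$. Then $\Phi_\theta\asymp1$ on $\mathcal Z$ and $\tau\le CK$. Define $\bar\tau_k$ as in Appendix D, and let $\Gamma=\sum_{k=-12}^K\bar\tau_k\gamma_k/\lambda_k$.

We have $|\tau_k-\bar\tau_k|\le CZ_k\bar N_k^{-1/2}$. This is trivial unless $Z_k\bar N_k^{-1/2}$ is small. In that case Lemma B.1(b) shows that expert $k$ is active and that $|\log(N_k/\bar N_k)|\le CZ_k\bar N_k^{-1/2}$. Since $D_k\le CK$ and $\lambda_k\le n$, Lemma B.1(c) gives
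$$|\tau\widehat\mu-\Gamma|\le C\sum_k\frac{Z_k^4(K+n\Delta)}{\lambda_k\bar N_k}.$$

For uniform noise, $n\Delta$ has bounded moments. By (B.2), $\bar N_k\ge e^{-1}\#\{a_i\ge\sqrt3-1/\lambda_k\}$. For $\lambda_k\le n^{2/3}$, Chernoff's bound therefore gives $\lambda_k\bar N_k\ge cn$, except with probability $e^{-cn^{1/3}}$. In all cases $\lambda_k\bar N_k\ge\lambda_k$. Hence $\|(\lambda_k\bar N_k)^{-1}\|_{L^4}\le Cn^{-2/3}$ for every $k$, and
$$\|\tau\widehat\mu-\Gamma\|_{L^2}\le CK^2n^{-2/3}.$$

Let $\bar\xi$ be the sample mean. Then
$$\mathbb E[\bar\xi\gamma_k\mid a]=\frac1n\sum_ia_i\psi_{k,i}=\frac{\lambda_k}n\Psi''(\lambda_k)\ge0.$$
At $k=-12$, every entry of $q_{\lambda_k}$ is at least $c/n$, so $\Psi''(\lambda_{-12})\ge cn^{-1}\sum_ia_i^2$. It follows that $\mathbb E[\bar\xi\,\Gamma]\ge c/n$, and Cauchy–Schwarz gives $\|\Gamma\|_{L^2}\ge cn^{-1/2}$. For large $K$, we conclude that $\|\widehat\mu\|_{L^2}\ge c/(K\sqrt n)$. ∎
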